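# On the Separability of Single Pixels in Two-Dimensional Magnetic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask which parts of a fuel cell membrane can be classified as working or not working from the exterior magnetic field, when the current through the other parts is unknown. We use the two-dimensional model of a long stack with convex cross-section. The current density is constant on square pixels of small side $h$ and takes values in $[0,1]$. The field is measured on a surrounding circle.

For every pixel we determine the distance between the two classes of fields, up to constant factors in the exponent. For a fixed gap between the current classes it is $\exp(-\Theta(\Lambda))$ with $\Lambda=r^2/(h^2G)$. Here $r$ is $h$ plus the depth of the pixel, and $G$ is the maximum of the exterior Green function within distance $r$ of the nearest boundary point. On an $N\times N$ square, $\Lambda$ has order $N^{2/3}$ at a corner, $N$ in the middle of an edge and $N^2$ at the centre. We also determine how the order of the exponent depends on the gap.

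For independent uniform currents and Gaussian white noise, the same exponent gives the critical noise level. Below a level $e^{-C\Lambda}$, *Fisher's linear discriminant* with exact class statistics has small error. Above a level $e^{-c\Lambda}$, no classifier is appreciably better than guessing.

## 1. Introduction

Magnetic tomography examines a fuel cell through the magnetic field of its internal currents. Lowery, Potthast, Vahdati and Holderbaum [15] treat it as a classification problem. They divide the membrane into pieces and call a piece good if its current exceeds a threshold. They show that stably separable classes of currents need not have stably separable fields, and that separability deteriorates under refinement.

Their setting has one classification problem for each piece, and this raises a question. *How does the separability depend on which piece we ask about?* All pieces produce fields of comparable strength, so signal strength does not decide the matter. What counts is how well the field of one piece can be imitated by admissible currents in the others.

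Stability theory for piecewise constant unknowns usually provides a single constant for the whole unknown. For conductivities, Lipschitz stability is proved in [3], and [17] shows that the constant must grow exponentially under refinement. The work closest to our setting is by Baratchart, Gerhards, Kegeles and Menzel [5]. They prove uniqueness for magnetizations which are piecewise constant on a lattice, show that the stability constant is unbounded under refinement, and give evidence of exponential growth. More recently, the optimal constant for polyharmonic perturbations in a linearized Calderón problem was found in [11]. Constants of this kind describe the worst direction in the state space.

Some local information is also available. In [2] the resolution for one inclusion in a known background is computed as a function of its depth. In [10] error bounds are propagated from cell to cell of a fixed partition. It is also known that a source which does not vanish at a convex corner cannot be invisible [6]. We are not aware of two-sided estimates for one unknown coefficient among many which are uniform in its position and in the mesh size.

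We obtain such estimates for currents which are parallel to the axis of a long stack and do not vary along it. This idealizes faults which affect the whole stack, compare [12]. We assume a convex cross-section, pixel currents in $[0,1]$ and a sufficiently fine grid. There are three results.

*First*, we estimate complex polynomials at a point of a convex set by their values on a square grid (Theorem 2.4). For equally spaced points of an interval such questions were treated by Coppersmith and Rivlin [7] and by Rakhmanov [16]. Our guiding idea, a comparison of the density of nodes with the equilibrium distribution, comes from that theory. Kuijlaars [13] used it to decide which eigenvalues the Lanczos method finds.

*Second*, we find the order of the exponent in the distance between the image classes, for every pixel and every gap (Theorem 4.1). For example, divide a square into $N\times N$ pixels, and take the pixel in row $k$ and column $l$, counted from the nearest corner, with $k\le l$. For a fixed gap we obtain
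$$\log\frac1{\text{distance}}\;\asymp\;k\,l^{1/3}N^{2/3}. \tag{1.1}$$
The dependence on position is due to the bounds on the currents. Without them every pixel has an exponent of order $N^2$.

*Third*, we take independent uniform currents and add white noise. The same exponent then determines the noise level which Fisher's linear discriminant tolerates, and no other classifier improves its order (Theorem 5.1). This allows us to count the pixels which can be classified at a given noise level.

Section 2 contains the results on polynomials, and Section 3 introduces the model and the classes. Their separability is studied in Section 4. Section 5 treats Fisher's discriminant, with examples in Section 5.2.

## 2. Polynomials Bounded on a Grid

We identify the plane with $\mathbb C$ and write $B(z,r)$ for closed discs. Throughout, $K\subset\{|z|<1\}$ is a compact convex set which contains a disc $B(z_c,a)$ with $a>0$. Positive constants $c,C$ may change from line to line. They depend only on $K$ unless we say otherwise, and so do the constants implied by $\asymp$.

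### 2.1. The Green function of a convex set

Let $g$ be the Green function of $\mathbb C\setminus K$ with pole at infinity, extended by zero to $K$. For $z\in K$ let $d_z$ be the distance to $\partial K$, and let $\zeta_z$ be a nearest point of $\partial K$. We define
$$G(\zeta,r):=\max_{B(\zeta,r)}g,\qquad \lambda_z(r):=\frac{r^2}{G(\zeta_z,r)}. \tag{2.1}$$

We have $g=\log|\Phi|$ outside $K$, where $\Phi$ is the exterior Riemann map. A convex curve is a quasicircle, so $\Phi$ extends to a quasiconformal homeomorphism of $\mathbb C$ which maps $K$ onto the closed unit disc [1]. Such maps are quasisymmetric with a power bound [4, Chapter 3]. That is, there is $\alpha\in(0,1]$ such that
$$\frac{|\Phi(w)-\Phi(z)|}{|\Phi(w')-\Phi(z)|}\le C\left(\frac{|w-z|}{|w'-z|}\right)^{\alpha},\qquad 0<|w-z|\le|w'-z|. \tag{2.2}$$
For $\omega(z,r):=\max_{B(z,r)}|\Phi-\Phi(z)|$ this gives
$$|\Phi(w)-\Phi(z)|\asymp\omega(z,|w-z|),\qquad \omega(z,s)\le C(s/r)^\alpha\omega(z,r)\quad(s\le r). \tag{2.3}$$

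**LEMMA 2.1** *Let $\zeta\in\partial K$, and let $\nu$ be the outer unit normal of a supporting line at $\zeta$. For $0<s\le r\le4$ we have*
$$G(\zeta,r)\asymp\omega(\zeta,r)\asymp g(\zeta+r\nu),\qquad c\,\frac sr\le\frac{G(\zeta,s)}{G(\zeta,r)}\le C\Big(\frac sr\Big)^\alpha. \tag{2.4}$$

*Proof.* Put $y=\zeta+r\nu$. Since $g\le|\Phi-\Phi(\zeta)|$, we have $g(y)\le G(\zeta,r)\le\omega(\zeta,r)$.

The open disc of radius $r$ about $y$ misses $K$. By (2.2) its image contains the disc about $\Phi(y)$ of radius $c|\Phi(y)-\Phi(\zeta)|$. Hence $|\Phi(y)|-1\ge c\,\omega(\zeta,r)$. As $|\Phi(y)|\le C$, we get $g(y)\ge c\,\omega(\zeta,r)$.

The upper bound for the quotient now follows from (2.3). The lower bound follows from Harnack's inequality in a half-plane, which gives $g(\zeta+s\nu)\ge(s/r)\,g(\zeta+r\nu)$. □

In particular $G(\zeta,1)\asymp1$, and
$$c\,\frac rs\le\frac{\lambda_z(r)}{\lambda_z(s)}\le\frac{r^2}{s^2},\qquad 0<s\le r\le4. \tag{2.5}$$

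### 2.2. Pointwise estimates

A *grid of spacing $b$* is a translate of $b\mathbb Z[i]$. Let $\sigma$ be the Weierstrass sigma function of $\mathbb Z[i]$. It has simple zeros exactly on $\mathbb Z[i]$, and $\sigma'(0)=1$. The function $|\sigma(w)|e^{-\pi|w|^2/2}$ is $\mathbb Z[i]$-periodic, so
$$|\sigma(w)|\asymp\operatorname{dist}(w,\mathbb Z[i])\,e^{\pi|w|^2/2}. \tag{2.6}$$
We start with a local form of the interpolation formula used in sampling theory for Fock spaces, compare [18].

**LEMMA 2.2** *There are absolute constants $c_1,C>0$ such that every entire function $F$, every grid $\mathcal L$ of spacing $b$ and every disc $B(z,t)$ satisfy*
$$|F(z)|\le C\max_{\mathcal L\cap B(z,t)}|F|+Ce^{-c_1(t/b)^2}\max_{B(z,t)}|F|.$$
*A maximum over the empty set is read as zero.*

*Proof.* We may assume $b=1$, $z=0\notin\mathcal L$ and $t\ge8$. For $\mathcal L=q_0+\mathbb Z[i]$ put
$$\sigma_0(w):=\sigma(w-q_0)\,e^{\pi\bar q_0w-\pi|q_0|^2/2}.$$
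By (2.6) we have $|\sigma_0(w)|\asymp\operatorname{dist}(w,\mathcal L)e^{\pi|w|^2/2}$, and $|\sigma_0'(q)|\asymp e^{\pi|q|^2/2}$ for $q\in\mathcal L$.

Choose a rectangle $\mathcal R$ around $0$ whose sides lie midway between grid lines, at distances between $t/4$ and $t/2$ from $0$. The residue theorem gives
$$F(0)=-\sum_{q\in\mathcal L\cap\mathcal R}\frac{\sigma_0(0)F(q)}{q\,\sigma_0'(q)}+\frac1{2\pi i}\int_{\partial\mathcal R}\frac{\sigma_0(0)F(w)}{w\,\sigma_0(w)}\,dw.$$
Since $|\sigma_0(0)|\le C\min\{1,|q|\}$ for all $q\in\mathcal L$, the two terms have the required bounds. □

The next lemma is the main step. A polynomial which is bounded on the grid may be far larger near a corner of $K$ than near the point of interest. We therefore compare it with a weight which grows away from that point.

**LEMMA 2.3** *There are constants $c_0,C_0,T_0>0$ with the following property. Let $\mathcal L$ be a grid of spacing $b$, let $\zeta\in\partial K$, $0<r\le1$ and $T_0\le T\le c_0(r/b)^2$. Then every complex polynomial $P$ of degree at most $T/G(\zeta,r)$ satisfies*
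$$\max_{B(\zeta,2r)}|P|\le e^{C_0T}\max_{K\cap\mathcal L}|P|.$$

*Proof.* By homogeneity it suffices to prove $|P|\le e^{C_0T}$ on $B(\zeta,2r)$ when $P\not\equiv0$ and $|P|\le1$ on $K\cap\mathcal L$.

*The weight.* Rotate $\Phi$ so that $\Phi(\zeta)=1$. Put $\phi=1/\Phi$ outside $K$ and $\phi=\overline\Phi$ on $K$. Then $\phi$ is continuous, it is holomorphic outside $K$, and
$$|\phi|\le1,\qquad|\phi(z)-\phi(w)|\le|\Phi(z)-\Phi(w)|.$$
With $s=G(\zeta,r)$ and $\gamma=1-\alpha/2$ we define
$$X:=1+\frac{1-\phi}{s},\qquad\psi:=\frac Ts\,g+T\operatorname{Re}(X^\gamma). \tag{2.7}$$
Since $\operatorname{Re}X\ge1$, we have $\operatorname{Re}(X^\gamma)\ge\cos(\gamma\pi/2)|X|^\gamma$. Lemma 2.1 gives $\psi\le C_0T$ on $B(\zeta,2r)$. So it is enough to show that $\log|P|<\psi$ everywhere.

Outside $K$ the function $\log|P|-\psi$ is subharmonic, and it is bounded above because $\deg P\le T/s$. Its maximum over $\mathbb C$ is therefore attained at some $z_*\in K$. Assume that this maximum is nonnegative, and set
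$$x:=|X(z_*)|\ge1,\quad R:=\max\{r,|z_*-\zeta|\}\le2,\quad U:=Tx^\gamma,\quad t:=b\sqrt U.$$

*Variation of the weight near $z_*$.* We have $\operatorname{Re}(1-\phi)\ge0$ and $|1-\phi(z_*)|=|\Phi(z_*)-\Phi(\zeta)|$. Thus (2.3) and (2.4) give $sx\asymp G(\zeta,R)$. Using (2.4) again, we obtain
$$x\le CR/r,\qquad\omega(z_*,R)\le2\omega(\zeta,2R)\le Csx.$$
The upper bound on $T$ yields
$$t/R\le\sqrt{c_0x}\;r/R\le C\sqrt{c_0/x},$$
so $t\le R$ if $c_0$ is small. By (2.3),
$$\omega(z_*,t)\le C(c_0/x)^{\alpha/2}sx=Cc_0^{\alpha/2}sx^\gamma.$$
Now $g\le|\Phi-\Phi(z_*)|$, and $w\mapsto w^\gamma$ is 1-Lipschitz on $\operatorname{Re}w\ge1$. Hence on $B(z_*,t)$ we have
$$\psi-\psi(z_*)\le\frac{2T}s\,\omega(z_*,t)\le\theta U,\qquad\theta:=Cc_0^{\alpha/2}. \tag{2.8}$$

*The contradiction.* Let $F=P/P(z_*)$. By (2.8) and the choice of $z_*$, we have $|F|\le e^{\theta U}$ on $B(z_*,t)$. On $K\cap\mathcal L$ we have $|F|\le e^{-\psi(z_*)}\le e^{-cU}$.

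The homothety with centre $z_*$ and ratio $t/2\le1$ maps $K$ into $K\cap B(z_*,t)$. So this set contains a disc $B(y,at/2)$. Lemma 2.2 with radius $at/4$ gives
$$|F|\le Ce^{-cU}+Ce^{(\theta-c_1a^2/16)U}\le e^{-c_2U}\quad\text{on }B(y,at/4).$$
Here $c_2>0$ depends only on $K$, and the last inequality holds for all sufficiently small $c_0$ and large $T_0$. The mean value inequality for $\log|F|$ on $B(z_*,t)$ now yields
$$0=\log|F(z_*)|\le\big(\theta-c_2a^2/16\big)U.$$
This is false if $c_0$ is small enough. □

**THEOREM 2.4** *There are constants $b_0,c_*>0$ and $C_*\ge1$ with the following property. For every grid $\mathcal L$ of spacing $b\le b_0$, every $z\in K$ and every complex polynomial $P$ of degree at most $c_*b^{-2}\lambda_z(d_z+b)$ we have*
$$|P(z)|\le C_*\max_{K\cap\mathcal L}|P|.$$

*Proof.* Let $\theta=\min\{c_0,c_1/C_0\}$. Choose $D\ge1$ with $\theta D^2\ge T_0$, and let $b_0=1/D$. Put $r=\max\{d_z,Db\}\le1$ and $T=\theta(r/b)^2$.

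Since $d_z+b\le2r$, (2.5) gives $\lambda_z(d_z+b)\le C\lambda_z(r)$. So Lemma 2.3 applies if $c_*$ is small. It gives $|P|\le e^{C_0T}\max_{K\cap\mathcal L}|P|$ on $B(z,r)\subset B(\zeta_z,2r)$.

If $r=Db$, then $T$ is a constant and we are done. Otherwise $B(z,r)\subset K$. Then Lemma 2.2 with $t=r$ finishes the proof, because $C_0T\le c_1(r/b)^2$. □

## 3. Static Magnetic Tomography of a Long Stack

From now on $K$ is the cross-section of the stack, and the field is measured on the unit circle $\Gamma$. Let $K_h$ be the intersection of $K$ with any grid of spacing $h$. The *pixel* $Q_p$ is the axis-parallel square of side $h$ with centre $p\in K_h$. We take $h$ so small that $d_p+h\le1$ for all $p$, and that all pixels lie in a fixed disc $B(0,\tau)$ with $\tau<1$.

A vector $\beta\in\mathbb R^{K_h}$ describes the divergence-free axial current with density $\beta_p$ in $Q_p\times\mathbb R$. Its magnetic field $(H_1,H_2,0)$ does not depend on the axial coordinate. By the Biot-Savart law, $H_2+iH_1$ equals
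$$(W\beta)(z):=\frac1{2\pi}\sum_{p\in K_h}\beta_p\int_{Q_p}\frac{dA(w)}{z-w}. \tag{3.1}$$
We regard $W\beta$ as an element of the real Hilbert space $L^2(\Gamma;\mathbb C)$, with norm $\|\cdot\|$. The unit vectors of $\mathbb R^{K_h}$ are denoted by $e_p$.

Following [15], we choose a threshold $\rho$ and a gap $\epsilon$ with $0<\epsilon\le\rho\le1$. The currents for which pixel $p$ is working or not working form the classes
$$\mathcal C_p^{(1)}:=\{\beta\in[0,1]^{K_h}:\beta_p\ge\rho\},\qquad\mathcal C_p^{(2)}:=\{\beta\in[0,1]^{K_h}:\beta_p\le\rho-\epsilon\}. \tag{3.2}$$

**DEFINITION 3.1** *The* margin $m_p(\epsilon)$ *is the distance between the image classes $W\mathcal C_p^{(1)}$ and $W\mathcal C_p^{(2)}$.*

The classes can be told apart under all data errors of norm at most $\delta$ exactly when $\delta<m_p(\epsilon)/2$. The differences of elements of the two classes are the vectors $f$ with $\|f\|_\infty\le1$ and $f_p\ge\epsilon$. After scaling we obtain
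$$m_p(\epsilon)=\min\{\|Wf\|:\ f\in\mathbb R^{K_h},\ \|f\|_\infty\le1,\ f_p=\epsilon\}, \tag{3.3}$$
which does not depend on $\rho$. We call the vectors in (3.3) *admissible*.

The margin will be described by
$$r_p(\epsilon):=\min\Big\{1,\ d_p+h\sqrt{\log(e/\epsilon)}\Big\},\qquad\Lambda_p(\epsilon):=\frac{r_p(\epsilon)^2}{h^2\,G(\zeta_p,r_p(\epsilon))}. \tag{3.4}$$
We write $\Lambda_p:=\Lambda_p(1)=h^{-2}\lambda_p(d_p+h)$. From (2.4) and (2.5) we get
$$\Lambda_p\ge ch^{-\alpha},\qquad c\Lambda_p\le\Lambda_p(\epsilon)\le\log(e/\epsilon)\,\Lambda_p. \tag{3.5}$$

## 4. Separability of a Single Pixel

Our main result is the following two-sided estimate.

**THEOREM 4.1** *Let $K$ be a compact convex subset of the open unit disc with nonempty interior. There are $h_0,c,C>0$, depending only on $K$, such that for all $h\le h_0$, $p\in K_h$ and $0<\epsilon\le1$,*
$$\epsilon\,e^{-C\Lambda_p(\epsilon)}\le m_p(\epsilon)\le\epsilon\,e^{-c\Lambda_p(\epsilon)}. \tag{4.1}$$

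We prove the lower bound in Section 4.1 and the upper bound in Section 4.2.

### 4.1. Small fields come from small currents

We turn the field into a rational function whose poles carry the pixel values. Its smallness is then propagated to the pole at $p$.

**LEMMA 4.2** *Let $h$ be sufficiently small, $\|f\|_\infty\le1$ and $\|Wf\|\le\delta$ with $0<\delta\le1$. Then for $p\in K_h$ and $d_p+h\le r\le1$,*
$$|f_p|\le\exp\Big(C(r/h)^2-c\,G(\zeta_p,r)\log(1/\delta)\Big). \tag{4.2}$$

*Proof.* We may assume $f\ne0$. Put $L=\log(1/\delta)$ and
$$S(z):=\sum_{q\in K_h}\frac{h^3f_q}{(z-q)^3}.$$
Inverse cubes are summable over a planar grid. Hence, with some $C_1\ge1$,
$$|S(z)|\le C\operatorname{dist}\Big(\frac{z-p}h,\mathbb Z[i]\Big)^{-3},\qquad|S(z)|\le C_1\ \text{ if }\operatorname{dist}(z,K)\ge h. \tag{4.3}$$

*Step 1: far from $K$.* The function $H=Wf$ is holomorphic for $|z|>\tau$ and vanishes at infinity. Cauchy's formula gives $|H^{(4)}(z)|\le C\delta|z|^{-5}$ for $|z|\ge2$. For $w=w_1+iw_2$ we have
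$$\partial_z^4(z-w)^{-1}=-2i\,\partial_{w_1}\partial_{w_2}(z-w)^{-3}.$$
Integration over the pixels therefore gives
$$S(z)-S(z+h)-S(z+ih)+S(z+h+ih)=i\pi h^3H^{(4)}\Big(z+\frac{1+i}2h\Big).$$
Let $z\in B_*:=B(3+3i,1)$, and sum this identity over the points $z+h(k+il)$ with integers $k,l\ge0$. The left side telescopes to $S(z)$. Thus $|S|\le Ch\delta\le\delta$ on $B_*$.

*Step 2: near $\zeta_p$.* Let $\Theta(z)=z_c+(1+h/a)(z-z_c)$. By convexity $\Theta(K)$ contains the $h$-neighbourhood of $K$, and for small $h$ it lies in the open unit disc. So $v=\log(C_1/|S|)$ is nonnegative and superharmonic outside $\Theta(K)$, and $v\ge L$ on $B_*$.

We compare $v$ with the harmonic measure of $\partial B_*$ in the fixed domain $\{1<|z|<6\}\setminus B_*$. This gives $v\ge cL$ on $|z|=3$. The minimum principle then yields
$$v\ge cL\,g\circ\Theta^{-1}\quad\text{in }\{|z|<3\}\setminus\Theta(K).$$

Let $\nu$ be an outer normal at $\zeta_p$. By Harnack's inequality and Lemma 2.1, $g\ge cG(\zeta_p,r)$ on $B(\zeta_p+r\nu,r/2)$. The image $B'$ of this disc under $\Theta$ has radius at least $r/2$. It lies in $\{|z|<3\}$ and, because $r\ge d_p+h$, in $B(p,C_2r)$ for some constant $C_2$. We obtain
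$$|S|\le C_1e^{-cLG(\zeta_p,r)}\quad\text{on }B'. \tag{4.4}$$

*Step 3: at $p$.* The function $F(z)=S(z)\,\sigma((z-p)/h)^3$ is entire, and $F(p)=f_p$. By (2.6) and (4.3) we have $\log|F|\le C(r/h)^2$ on $B(p,C_2r)$. On $B'$, (4.4) improves this to
$$\log|F|\le C(r/h)^2-cLG(\zeta_p,r).$$
The disc $B'$ covers a fixed fraction of $B(p,C_2r)$. So the mean value inequality for $\log|F|$ proves (4.2). □

*Proof of the lower bound in Theorem 4.1.* Letting $\delta\to0$ in Lemma 4.2 shows that $W$ is injective. Let $f$ be admissible and $r=r_p(\epsilon)$.

If $r<1$, then $\log(1/\epsilon)\le(r/h)^2$. Now (4.2) with $\delta=\min\{1,\|Wf\|\}$ gives $\log(1/\delta)\le C\Lambda_p(\epsilon)$, as required.

If $r=1$, then $\Lambda_p(\epsilon)\asymp h^{-2}$. We apply the lemma with radius $1$ to $f/\|f\|_\infty$, at a pixel where $|f|$ is maximal. This gives $\|Wf\|\ge e^{-C/h^2}\|f\|_\infty\ge\epsilon e^{-C/h^2}$. □

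### 4.2. Imitating a pixel by other pixels

By duality, the estimates of Section 2 produce *complex* weights whose first moments vanish. Currents have to be real. Taking real parts does not help, since it destroys the moment conditions. We use a product construction instead, which relies on the convexity of $K$.

**LEMMA 4.3** *Let $p\in K_h$, let $k,M$ be positive integers with $2k<M$, and let*
$$E:=K\cap\big(p+2h(k+M\mathbb Z[i])\big).$$
*Let $A\ge1$ and $n\ge0$. Assume that $|P(p)|\le A\max_E|P|$ for all complex polynomials of degree at most $n$. Then there is $u\in\mathbb R^{K_h}$, supported in $p+h(\{k,2k\}+M\mathbb Z[i])$, such that*
$$u_p=0,\qquad\sum_qu_q=1,\qquad\|u\|_1\le3A^2,\qquad\|W(e_p-u)\|\le CA^2\tau^n.$$

*Proof.* We identify vectors with discrete measures. By the Hahn-Banach theorem there is a complex measure $\mu_0$ on $E$, of total variation at most $A$, such that $\mu=e_p-\mu_0$ annihilates all polynomials of degree at most $n$.

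Let $f$ be the image of $\mu\otimes\bar\mu$ under the midpoint map $(q,q')\mapsto(q+q')/2$. Complex conjugation only interchanges the two factors, so $f$ is real. It is supported in $K$ by convexity. It annihilates every polynomial $P$ of degree at most $n$, because $q\mapsto P((q+q')/2)$ is such a polynomial for each $q'$.

We have $f=e_p-u$, where $u$ is the image of
$$e_p\otimes\bar\mu_0+\mu_0\otimes e_p-\mu_0\otimes\bar\mu_0.$$
This gives the stated support, which does not contain $p$. It also gives $\|u\|_1\le2A+A^2$. The choice $P=1$ shows that $\sum_qu_q=1$.

Finally, let $Q=Q_p-p$. For $z\in\Gamma$ we expand
$$(Wf)(z)=\frac1{2\pi}\sum_{l\ge0}z^{-l-1}\int_Q\sum_qf_q\,(q+w)^l\,dA(w).$$
The terms with $l\le n$ vanish, and $|q+w|\le\tau$. Hence $\|Wf\|\le C\|f\|_1\tau^n$. □

**LEMMA 4.4** *Let $A_*=3C_*^2$. For each $J\in\mathbb N$ there are $c_J,h_J>0$, depending on $K$ and $J$, with the following property. For $h\le h_J$ and $p\in K_h$ there are $u^1,\dots,u^J\in\mathbb R^{K_h}$, with pairwise disjoint supports not containing $p$, such that*
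$$\sum_qu^j_q=1,\qquad\|u^j\|_1\le A_*,\qquad\|We_p-Wu^j\|\le e^{-c_J\Lambda_p}. \tag{4.5}$$

*Proof.* We apply Lemma 4.3 with $M=4J$ and $k=2j-1$ for $j=1,\dots,J$. The $2J$ numbers $k,2k$ are distinct modulo $M$, so the supports are disjoint.

Each set $E$ is the intersection of $K$ with a grid of spacing $b=8Jh$. By Theorem 2.4 and (2.5) we may take $A=C_*$ and
$$n=c_*b^{-2}\lambda_p(d_p+b)\ge cJ^{-2}\Lambda_p.$$
For small $h$ the factor $CA^2$ is absorbed into the exponent by (3.5). □

*Proof of the upper bound in Theorem 4.1.* Write $r=r_p(\epsilon)$ and $\ell=\sqrt{\log(e/\epsilon)}$. Let $D\ge2$ be a large constant, to be fixed in the second case.

*Case $r\le D(d_p+h)$.* Take $J=\lceil A_*\rceil$ in Lemma 4.4. The vector $\epsilon(e_p-J^{-1}\sum_ju^j)$ is admissible, because the supports are disjoint. So $m_p(\epsilon)\le\epsilon e^{-c\Lambda_p}$. By (2.5) we have $\Lambda_p\ge D^{-2}\Lambda_p(\epsilon)$, which proves the claim.

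*Case $r>D(d_p+h)$.* Here $d_p\le r/2$. Hence $r\le2h\ell$ and $\ell\ge D/2$. Put
$$r':=r/\sqrt D,\qquad b:=6h,\qquad T:=c_0(r'/b)^2.$$
Then
$$d_p\le r'\le D^{-1/2},\qquad\frac{c_0D}{36}\le T\le\frac{c_0\ell^2}{9D}.$$
For large $D$, Lemma 2.3 applies at $\zeta_p$ with radius $r'$. It gives the hypothesis of Lemma 4.3 for $k=1$ and $M=3$, with
$$A=e^{C_0T},\qquad n=\frac T{G(\zeta_p,r')}\ge\frac{c_0}{36D}\Lambda_p(\epsilon).$$
By (2.4) we also have $T\le CD^{-\alpha/2}n$. We can thus fix $D$, depending only on $K$, so that
$$A^2\le\tau^{-n/2},\qquad3A^2\le e^{\ell^2-1}=1/\epsilon.$$
The second inequality makes $\epsilon(e_p-u)$ admissible. The first gives $m_p(\epsilon)\le C\epsilon\tau^{n/2}$. For small $h$ the factor $C$ is absorbed by (3.5). □

**Remark.** Suppose we drop the bounds $0\le\beta_q\le1$ from (3.2), so that the classes become halfspaces. The distance of their images is then $\epsilon\lim_{\epsilon'\to0}m_p(\epsilon')/\epsilon'$. By Theorem 4.1 it lies between $\epsilon e^{-C/h^2}$ and $\epsilon e^{-c/h^2}$ for every pixel. So the smaller order of the exponent near the boundary is due to the bounds on the currents.

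## 5. On the Noise Threshold of Fisher's Linear Discriminant

The margin concerns the two closest fields, which might be untypical. We now show that $\Lambda_p$ also governs the classification of random currents.

### 5.1. Fisher's discriminant and arbitrary classifiers

The experiments in [15] use random coefficients in $[0,1]$. We let the $\beta_q$ be independent and uniform on $[0,1]$, and we observe
$$Y=W\beta+\delta\xi,\qquad\delta>0. \tag{5.1}$$
Here $\xi$ is an independent standard Gaussian vector in the range of $W$. This is equivalent to white noise on $\Gamma$, whose component orthogonal to the range carries no information. For a given $\rho\in(0,1)$, the task is to decide whether $\beta_p\ge\rho$.

Fisher's discriminant compares $\langle w,Y\rangle$ with a threshold. The vector $w$ maximizes the criterion $\mathcal F(w)$, which is the squared difference of the two class means of $\langle w,Y\rangle$ divided by the sum of the two class variances. We use exact means and variances, so training errors are not considered. The noise adds $2\delta^2I$ to the within-class scatter matrix, which acts as a regularization of the kind used in [9].

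**THEOREM 5.1** *Let $K$ be as in Theorem 4.1 and $0<\eta<1$. There are $h_\eta,c_\eta,C_\eta>0$, depending only on $K$ and $\eta$, such that the following holds in the model (5.1) for all $h\le h_\eta$, $p\in K_h$ and $\rho\in(0,1)$.*

(i) *If $\delta\le e^{-C_\eta\Lambda_p}$, then Fisher's discriminant with a suitable threshold has error probability at most $\eta$.*

(ii) *If $\delta\ge e^{-c_\eta\Lambda_p}$, then every classifier based on $Y$ has error probability at least $\min\{\rho,1-\rho\}-\eta$.*

The error $\min\{\rho,1-\rho\}$ can be achieved without looking at the data.

*Proof of (i).* With $v=W^*w$ we have
$$\langle w,Y\rangle=v_p\beta_p+\frac12\sum_{q\ne p}v_q+Z.$$
The variable $Z$ is centred, it is independent of $\beta_p$, and its variance is
$$V(w)=\frac1{12}\sum_{q\ne p}v_q^2+\delta^2\|w\|^2.$$
The class means of $\beta_p$ differ by $1/2$. Therefore
$$\mathcal F(w)=\frac{v_p^2/4}{v_p^2\,(\rho^2+(1-\rho)^2)/12+2V(w)}.$$
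So Fisher's vector, scaled to $v_p=1$, minimizes $V$ subject to $v_p=1$.

Choose the threshold which tests whether $\beta_p+Z\ge\rho$. An error requires $|\beta_p-\rho|\le|Z|$, which has probability at most $2\mathbb E|Z|\le2\sqrt V$. It remains to find one vector with $v_p=1$ and $V\le\eta^2/4$.

We use the duality between moduli of continuity and linear estimators, compare [8]. Let $\epsilon=\eta/4$ and $A=\epsilon/m_p(\epsilon)$. If $|f_p|>\epsilon\|f\|_\infty$, then $\epsilon f/f_p$ is admissible. Hence every $f\in\mathbb R^{K_h}$ satisfies
$$|f_p|\le\epsilon\|f\|_\infty+A\|Wf\|.$$
By the Hahn-Banach theorem there is $w_0$ in the range of $W$ with
$$\|w_0\|\le A,\qquad\|W^*w_0-e_p\|_1\le\epsilon.$$
Theorem 4.1 and (3.5) give $\delta A\le\epsilon$ if $C_\eta$ is large enough. After scaling $w_0$ to $v_p=1$ we obtain
$$V\le\frac{\epsilon^2/12+\epsilon^2}{(1-\epsilon)^2}\le4\epsilon^2=\frac{\eta^2}4.$$

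*Proof of (ii).* Take $u^1,\dots,u^J$ from Lemma 4.4, with $J$ to be chosen. Their random amplitudes will mask $\beta_p$. We use the orthogonal decomposition
$$\beta=\beta_pe_p+\sum_{j=1}^Jt_ju^j+\beta^\perp.$$
The variable $\beta_p$ is independent of the other terms. Since the supports are disjoint, the $t_j$ are conditionally independent given $\beta^\perp$, and each is uniform on an interval $I_j$ determined by $\beta^\perp$.

The interval $I_j$ depends only on the coordinates in the support of $u^j$. So the lengths $|I_j|$ are independent. From $\sum_qu_q^j=1$ we get
$$|I_j|\le1/\|u^j\|_\infty\le Ch^{-2}.$$
On the other hand, $|I_j|\ge1/(2A_*)$ whenever $\beta+u^j/(2A_*)\in[0,1]^{K_h}$. By a union bound over the coordinates and (4.5), this has probability at least $1/2$. By Chebyshev's inequality, with probability at least $1-4/J$ there are at least $J/4$ intervals of length at least $1/(2A_*)$.

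Let $\bar t_j$ be the midpoint of $I_j$ and $\Sigma=\sum_j(t_j-\bar t_j)$. Fix a value of $\beta^\perp$ in the event just described. Then $\Sigma$ has a log-concave conditional density with variance at least $cJ$. Such a density is unimodal, and it is bounded by the reciprocal of its standard deviation [14, Lemma 5.5]. A shift by at most $1$ therefore changes the law of $\Sigma$ by at most $CJ^{-1/2}$ in total variation.

Consider the modified data
$$Y':=(\beta_p+\Sigma)We_p+W\Big(\beta^\perp+\sum_j\bar t_ju^j\Big)+\delta\xi.$$
For any $x\in[0,1]$, the laws of $Y'$ given $\beta_p=x$ and given $\beta_p=0$ have total variation distance at most $4/J+CJ^{-1/2}$. We fix $J$ so that this is at most $\eta/2$, and we put $c_\eta=c_J/2$.

Given $\beta$, both $Y$ and $Y'$ are Gaussian with covariance $\delta^2I$. By (4.5) their means differ by at most $CJh^{-2}e^{-c_J\Lambda_p}$. So their conditional laws have total variation distance at most
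$$CJh^{-2}e^{-c_J\Lambda_p}/\delta\le CJh^{-2}e^{-c_J\Lambda_p/2}\le\eta/4$$
for small $h$, by (3.5).

Now let $\chi(x)$ be the probability that a given classifier answers "$\beta_p\ge\rho$" when $\beta_p=x$. We have shown that $|\chi(x)-\chi(0)|\le\eta$ on $[0,1]$. Its error probability is therefore
$$\int_0^\rho\chi\,dx+\int_\rho^1(1-\chi)\,dx\ \ge\ \rho\chi(0)+(1-\rho)(1-\chi(0))-\eta\ \ge\ \min\{\rho,1-\rho\}-\eta.\qquad\square$$

### 5.2. Examples

**The disc.** For $K=B(0,R)$ we have $g(z)=\log^+(|z|/R)$. Hence $G(\zeta,r)\asymp r$ and
$$\Lambda_p\asymp h^{-2}(d_p+h).$$
The exponent has order $k/h$ in the $k$-th layer of pixels.

**Convex polygons.** For a vertex $v$ with interior angle $\vartheta_v$ put $\kappa_v=\pi/(2\pi-\vartheta_v)$. Let $r=d_p+h$ and $y=\zeta_p+r\nu$. Koebe's theorem and the Schwarz-Christoffel formula give
$$g(y)\asymp r|\Phi'(y)|\asymp r\prod_v|y-v|^{\kappa_v-1}.$$
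By convexity, $|y-v|\asymp r+|\zeta_p-v|\asymp|p-v|+h$. If $v$ is a vertex nearest to $p$, Lemma 2.1 yields
$$\Lambda_p\asymp h^{-2}\,(d_p+h)\,(|p-v|+h)^{1-\kappa_v}. \tag{5.2}$$
At distance $O(h)$ from a vertex the exponent has order $h^{-\kappa_v}$. On fine grids, sharper corners are thus easier to classify.

**The square.** Divide a fixed square into $N\times N$ pixels. Give a pixel the indices $1\le k\le l\le\lceil N/2\rceil$ if these are its row and column numbers, in either order, counted from the nearest corner. Since $\kappa_v=2/3$, (5.2) becomes
$$\Lambda_p\asymp k\,l^{1/3}N^{2/3}. \tag{5.3}$$
Together with Theorem 4.1 and (3.5) this proves (1.1).

Finally we count the pixels about which the data are informative. Fix $\rho\in(0,1)$ and $0<\eta<\frac12\min\{\rho,1-\rho\}$. Call a pixel *classifiable* if some classifier for it has error probability at most $\eta$ in the model (5.1).

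**THEOREM 5.2** *Consider the square with $N$ sufficiently large, and put $L=\log(1/\delta)$. If $L\le cN^{2/3}$, then no pixel is classifiable. If $L\ge CN^{2/3}$, then the number of classifiable pixels has order*
$$\min\Big\{\frac{L^3}{N^2},\ L,\ N^2\Big\}. \tag{5.4}$$
*The same holds if only Fisher's discriminant is allowed. The constants depend on the square, $\rho$ and $\eta$.*

*Proof.* By Theorem 5.1 and (5.3), a pixel is classifiable by Fisher's discriminant if $kl^{1/3}\le cLN^{-2/3}$. It is not classifiable at all if $kl^{1/3}\ge CLN^{-2/3}$. This proves the first assertion.

For $x\ge1$ put $l_*=\min\{\lceil N/2\rceil,x^3\}$. The number of index pairs with $kl^{1/3}\le x$ is
$$\sum_{1\le l\le l_*}\min\{l,\lfloor xl^{-1/3}\rfloor\}\asymp\min\{l_*^2,\ xl_*^{2/3}\}\asymp\min\{x^3,\ xN^{2/3},\ N^2\}.$$
Each pair corresponds to between one and eight pixels. Taking $x\asymp LN^{-2/3}$ gives (5.4). □

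Thus, for small $\delta$, the finest grid on which every pixel is classifiable has $N\asymp\log^{1/2}(1/\delta)$. All boundary pixels remain classifiable up to $N\asymp\log(1/\delta)$, and the corner pixels up to $N\asymp\log^{3/2}(1/\delta)$. We have not determined the best constants in the exponents, and the proofs do not cover currents which vary along the stack.
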